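# An Optimal Best-of-both-worlds Algorithm for Bandits with Action- and Outcome-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-of-both-worlds bandits in which the environment decides what to delay after seeing the played arms and their losses. Earlier best-of-both-worlds guarantees require delays that are fixed in advance. We give an algorithm that needs only the number of arms $K$. For adversarial losses it attains, within constants, the minimax bound known for fixed delay sequences. For stochastic losses its regret is $O\big(\sum_{i\ne i^*}\log T/\Delta_i+\sigma_{\max}\log K\log d_{\max}\big)$, where $\sigma_{\max}$ is the maximal number of outstanding observations and $d_{\max}$ is the maximal delay. We prove that for large $d_{\max}$ the second term is unavoidable for any adversarially robust algorithm.

The results rest on three tools: (1) a potential that bounds delayed regret without any control of distribution drift; (2) a scheme for monitoring eliminated arms that withstands selective withholding; and (3) a lower bound in which each arm's results are released in batches of random size. They show that under adaptive delays each world alone admits bounds in terms of the amount of missing information, whereas serving both worlds costs that amount multiplied by the logarithm of the time for which it may be missing.

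## 1 Introduction

**Table 1.** Regret bounds, with constants and expectations omitted. Here $H=\sum_{i\ne i^*}1/\Delta_i$ and $\Psi=\min_{\mathcal S\subseteq[T]}\big(|\mathcal S|+\sqrt{D_{\bar{\mathcal S}}\log K}\big)$, where $D_{\bar{\mathcal S}}$ is the total delay of the rounds outside $\mathcal S$. The term $S^*$ counts skipped rounds and is $O(K^{1/3}\Psi)$.

| Paper | Delays | Adversarial | Stochastic |
|---|---|---|---|
| Zimmert and Seldin (2020) | oblivious | $\sqrt{KT}+\Psi$ | none |
| Masoudian et al. (2024) | oblivious | $\sqrt{KT}+\Psi+S^*+K\sigma_{\max}$ | $H\log T+\frac{H\sigma_{\max}}{\log K}+K\sigma_{\max}+S^*$ |
| Schlisselberg et al. (2025) | oblivious | $\sqrt{KT\log T}+\Psi$ | $H\log T+\frac{\sigma_{\max}}K\sum_i\Delta_i$ |
| Theorem 1 | adaptive | $\sqrt{KT}+\Psi$ | $H\log T+\sigma_{\max}\log K\log d_{\max}$ |
| Lower bound (Section 4) | adaptive | any $O(T^\alpha)$, $\alpha<1$ | $H\log T+\sigma_{\max}\log K\log d_{\max}$ |

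The time it takes to observe an outcome often depends on what was done and on what happened. In a clinical trial, harmful effects may surface later than benefits. A laboratory may process the samples from one treatment only when it has enough to fill a batch, so that rarely used treatments are reported slowly. We call delays *adaptive* if they may depend on the played arms and the realized losses, and *oblivious* if they are fixed before the game. We ask what adaptive delays cost a best-of-both-worlds algorithm, that is, one that must do well on both stochastic and adversarial losses without being told which it faces.

For stochastic losses, Joulani et al. (2013) showed that delays contribute an additive term governed by the maximal number $\sigma_{\max}$ of outstanding observations. For adversarial losses, Cesa-Bianchi et al. (2019) analyzed uniform delays, and Thune et al. (2019) introduced skipping of very late observations. Zimmert and Seldin (2020) obtained the bound $O(\sqrt{KT}+\Psi)$, which Masoudian et al. (2022) showed to be tight for non-increasing delay sequences.

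Masoudian et al. (2022) also gave a best-of-both-worlds algorithm, at a cost linear in the maximal delay $d_{\max}$. Masoudian et al. (2024) removed that dependence. They concluded that best-of-both-worlds regret, like the regret in each world separately, is determined by how much information is missing and not by how long it is missing. Schlisselberg et al. (2025) strengthened this conclusion with bounds that are optimal up to logarithmic factors. All three analyses treat the delays as a fixed sequence.

Dependent delays have been studied one world at a time. Lancewicki et al. (2021) and Han (2026) consider stochastic rewards drawn jointly with their delays. Van der Hoeven and Cesa-Bianchi (2022) consider adversarial losses with a fixed delay for each round and arm. Their bounds count the observations that would be missing if an arm were played in every round, which can be far more than are actually missing.

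We show that adaptive delays put the two worlds in conflict. An arm with gap $\Delta$ that turns good at time $t$ can overtake the leader in about $t\Delta$ rounds. A robust algorithm therefore needs fresh evidence on this arm about $1/\Delta$ times whenever $t$ doubles. An environment that may hold $\sigma_{\max}$ observations can make every check cost $\sigma_{\max}$ pulls, because it frees its allowance by releasing stale observations. This costs $\sigma_{\max}$ per doubling of time, for as long as the checks are less than $d_{\max}$ rounds apart. With many arms the environment gains a further factor of $\log K$.

Our contributions are as follows.

1. We give the first best-of-both-worlds algorithm for fully adaptive delays. Its adversarial bound is $O(\sqrt{KT}+\Psi)$, with $\Psi$ computed from the realized delays.
2. We prove that its stochastic delay term $\sigma_{\max}\log K\log d_{\max}$ is optimal within constants for large $d_{\max}$, instance by instance.
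3. We show that the characterization by the amount of missing information extends to adaptive delays in each world separately, but not in both together.
4. For oblivious delays, the same algorithm has stochastic delay term $\sigma_{\max}\log K\log\sigma_{\max}$. It thus removes the extra terms in the adversarial bounds of Masoudian et al. (2024) and Schlisselberg et al. (2025) while keeping a horizon-free stochastic delay term.

## 2 Problem setting

There are $K\ge2$ arms. In round $t$ the environment picks $\ell_t\in[0,1]^K$ and the learner draws $I_t\sim x_t$. The two choices are independent given the past. The environment then sees $I_t$ and releases any subset of the unreleased observations $(s,\ell_{s,I_s})$ with $s\le t$. This decision may depend on everything that has happened so far.

If observation $s$ is released in round $s+d_s$, its delay is $d_s$. We regard everything as released at the end of round $T\ge2$, which affects no action. The set of outstanding rounds is $O_t=\{s<t:s+d_s\ge t\}$, and $\sigma_{\max}=\max_{t\le T}|O_t|$. Both $\sigma_{\max}$ and $\Psi$ may be random.

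We write $d_{\max}$ for the least almost sure bound on the delays. We also use the maximal number of observations that *could* be outstanding,
$$\bar\sigma=\max_{t\le T}\big|\{s:\mathbb P(s\in O_t)>0\}\big|.$$
We always have $\sigma_{\max}\le\bar\sigma\le d_{\max}<T$. For oblivious delays, $\bar\sigma=\sigma_{\max}$.

The pseudo-regret is
$$\overline{Reg}_T=\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Big].$$
In the adversarial regime the losses are arbitrary. In the stochastic regime, $\ell_t$ is independent of the past and has a fixed mean vector $\mu$. As in Masoudian et al. (2024), we then assume a unique best arm $i^*$. We put $\Delta_i=\mu_i-\mu_{i^*}$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$, and $H=\sum_{i\neq i^*}1/\Delta_i\ge K-1$.

## 3 Algorithm

The algorithm alternates between two procedures, each of which stops once it has spent a regret budget.

> **Algorithm 1.** For stages $r=1,2,\dots$, set $B_r=2^r\sqrt K$, run FTRL$(B_r)$, and then run Certify$(B_r)$.

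Alternation under matched budgets is the idea behind FlipFlop (de Rooij et al., 2014). Running a stochastic algorithm until a test fails goes back to Bubeck and Slivkins (2012). Certificates with restarts also appear in Hu et al. (2026).

Every call starts from scratch, numbers its rounds $n=1,2,\dots$, and ignores observations from earlier calls. Both procedures use the estimates $\hat\ell_{s,i}=\ell_{s,i}\mathbb 1(I_s=i)/x_{s,i}$.

**The procedure FTRL$(B)$.** This is a fixed-rate version of the algorithm of Zimmert and Seldin (2020), with regularizer
$$F(x)=-\frac2\eta\sum_i\sqrt{x_i}+\frac1\gamma\sum_ix_i\log x_i,\qquad\eta=\frac{\sqrt K}B,\qquad\gamma=\frac{\log K}B.$$
It keeps a set $\mathcal W$ of waiting rounds, initially empty, and a vector $\hat L$, initially zero. In round $n$:

1. *Skip*, that is, remove from $\mathcal W$, every $s$ with $n-s>1/\gamma$. Set $\hat\sigma_n=|\mathcal W|$.
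2. Play the minimizer $x_n$ of $\langle x,\hat L\rangle+F(x)$ over the simplex, and add $n$ to $\mathcal W$.
3. *Accept* each $s\in\mathcal W$ whose observation arrives: remove it from $\mathcal W$ and add $\hat\ell_s$ to $\hat L$.
4. Stop if $\sum_{u\le n}(K+\hat\sigma_u\log K)\ge B^2$.

**The procedure Certify$(B)$.** Let $a_{s,n}$ indicate that observation $s$ has arrived by the end of round $n$. The procedure tracks the *certificate*
$$Q_n=\max_iQ_{n,i},\qquad Q_{n,i}=\sum_{s\le n}\Big(a_{s,n}(\ell_{s,I_s}-\hat\ell_{s,i})+1-a_{s,n}\Big).$$
Let $\sigma_{n,i}$ be the number of outstanding pulls of arm $i$ at the start of round $n$. Define
$$\sigma^*_n=\max\Big\{1,\ \max_{u\le n}\sum_i\sigma_{u,i}\Big\},\qquad\sigma_n^\circ=\sigma^*_{2^{\lfloor\log_2n\rfloor}}.$$
Thus $\sigma^\circ_n$ is constant on each dyadic block $[2^j,2^{j+1})$. We fix $c=2^{12}$ and make no attempt to optimize constants.

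*Elimination.* Initially all arms are active. While at least two arms are active, the procedure runs phases $m=1,2,\dots$ with
$$\delta_m=2^{-m},\qquad N_m=\lceil c^2\log(Km)/\delta_m^2\rceil.$$
An active arm $i$ becomes *measured* at the end of the first round in which its number $N$ of pulls in the phase is at least $N_m$ and at most $\delta_mN$ of these pulls are outstanding. We then record $\hat\mu_i$, the sum of their arrived losses divided by $N$. Absorbing missing outcomes into the confidence width follows Lancewicki et al. (2021).

The phase ends when all active arms are measured. Every active arm whose estimate exceeds the smallest estimate of the phase by more than $5\delta_m$ is then eliminated. For such an arm we record the current round $\tau_i$ and set
$$\varepsilon_i=\delta_m,\qquad\theta_i=\hat\mu_i-2\delta_m.$$

*Monitoring.* An eliminated arm is sampled with a probability that is an integer power of two, called its *level*. Each level $q$ has its own *deficit*
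$$Z_{n,i}(q)=\sum_{\tau_i<s<n:\ x_{s,i}=q}\big(\theta_i-a_{s,n-1}\hat\ell_{s,i}\big)$$
and its own *tolerance*
$$b_{n,i}(q)=2\sqrt{\frac nq}+16\sigma_n^*+\frac{n\varepsilon_i}{c\log n}+g_{n,i}(q),\tag{1}$$
where
$$g_{n,i}(q)=\mathbb 1\Big(q\ge\frac{\sigma^\circ_n}{Kn\varepsilon_i}\Big)\min\Big\{\frac{n\varepsilon_i}{c\log K},\frac{3\sigma_n^\circ}q\Big\}.$$
The current level $q_{n,i}$ is the smallest power of two $q\ge c/(n\varepsilon_i^2)$ with $Z_{n,i}(q)<b_{n,i}(q)$. It exists because unused levels have zero deficit.

*A round.* In round $n$:

1. If the levels of the eliminated arms sum to more than $1/4$, stop. We call this an *overflow*.
2. Give each eliminated arm probability $q_{n,i}$ and each active arm probability $\sigma_{n,i}/(4\sigma_n^*)$. During a phase, give a further $1/4$ to the *designated* arm, an unmeasured active arm with the fewest pulls in the phase. Spread the remaining mass, which is at least $1/4$, evenly over the active arms.
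3. Play, receive observations, and update the phase. Stop if $Q_n>B$.

Doubling and halving the sampling rates of eliminated arms is due to Auer and Chiang (2016). Schlisselberg et al. (2025) store delayed observations according to their sampling probability. What is new here is the rule of always using the lowest level with tolerance left, together with the choice (1). Under this rule, withheld observations raise the sampling rate only while they are withheld.

Each term of (1) has its own purpose. The first absorbs noise, and the second prevents withholding from causing an overflow. The last spreads a tolerance of order $n\varepsilon_i$ over the $O(\log K)$ levels at which withholding is costly. The third covers blocks in which $\sigma_n^\circ$ underestimates the number of outstanding observations.

## 4 Regret Bounds

Our first theorem bounds the regret of Algorithm 1 in both regimes. It is proved in Sections 5.1 and 5.2.

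**Theorem 1.** *For any losses and any adaptive delays, Algorithm 1 satisfies*
$$\overline{Reg}_T\le60\sqrt{KT}+60\,\mathbb E\Big[\min_{\mathcal S\subseteq[T]}\Big(|\mathcal S|+\sqrt{D_{\bar{\mathcal S}}\log K}\Big)\Big].$$
*For stochastic losses and any adaptive delays, it also satisfies*
$$\overline{Reg}_T=O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\mathbb E[\sigma_{\max}]\log K\,\log(2+\bar\sigma)\Big).$$

The total delay is at most $\sigma_{\max}T$, so the adversarial regret can be bounded without reference to $d_{\max}$. The same holds in the stochastic world alone. Run UCB1 (Auer et al., 2002) with missing losses counted as zero, as suggested by Lancewicki et al. (2021). Compared with complete data, the lower confidence index of an arm with $N$ pulls never increases, and it decreases by at most $\sigma_{\max}/N$. The usual proof therefore gives regret $O(H\log T+K\,\mathbb E[\sigma_{\max}])$.

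Our second theorem shows that no algorithm avoids $d_{\max}$ in both worlds. Call a delay rule *$(\sigma,d)$-bounded* if it is a deterministic function of the played arms, never leaves more than $\sigma$ observations outstanding, and never delays one by more than $d$ rounds.

**Theorem 2.** *Let $R\ge\sigma\ge32$, $\alpha\in[0,1)$, and $T\ge d$. Suppose that an algorithm satisfies $\overline{Reg}_t\le Rt^\alpha$ for all $t\le d$, all fixed loss sequences, and all $(\sigma,d)$-bounded delay rules. Then for every stochastic instance with $\mu_{i^*}\ge1/2$ there is a $(\sigma,d)$-bounded delay rule under which*
$$\overline{Reg}_T\ge c'\,\sigma\,\log(\min\{K,\sigma\})\,\log\frac d{d_0},\qquad d_0=256\Big(\frac{16R}{\Delta_{\min}}\Big)^{\frac1{1-\alpha}}.$$
*Here $c'>0$ is a universal constant. The algorithm may know $\sigma$, $d$, and $T$.*

To compare the two theorems, take Bernoulli losses with means in $[1/2,3/4]$. By Lai and Robbins (1985), an algorithm with subpolynomial regret on all undelayed Bernoulli instances has $\liminf_T\overline{Reg}_T/\log T=\Omega(H)$ on this instance. Also, $\sigma\log K\le\sigma\log\sigma+K$ and $K\le2H$. Hence, for $d\ge d_0^2$ and large $T$, the best stochastic regret that a best-of-both-worlds algorithm can guarantee against $(\sigma,d)$-bounded delays is
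$$\Theta\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\sigma\log K\log d\Big).$$
If only the number of outstanding observations is restricted, this becomes $\Theta\big((H+\sigma\log K)\log T\big)$. Delays then enter the leading coefficient of the regret.

Theorem 2 also covers algorithms tuned to a single horizon. Padding with zero losses turns a bound $R=T^\beta$ at time $T$ into the same bound at all earlier times. For $\beta<1$, taking $\alpha=0$ and $d=T$ again gives a factor of order $\log T$.

For oblivious delays, the stochastic delay term of Schlisselberg et al. (2025) is smaller than ours. Theorem 2 shows that their pair of guarantees cannot hold for adaptive delays.

## 5 Analysis

Both parts of Theorem 1 use the following lemma, which is proved in Section 5.2.

**Lemma 3 (Cost of a Call).** *Condition on the history at the start of a call, and count only its rounds up to the horizon. In any environment, the expected regret against any arm is at most $13B$ for FTRL$(B)$ and at most $B+1$ for Certify$(B)$.*

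Let $\pi_r$ be the probability that stage $r$ starts by round $T$. Lemma 3 gives
$$\overline{Reg}_T\le15\sum_rB_r\pi_r.\tag{2}$$
It remains to bound how far the budgets grow. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever reaches $\lambda$ with probability at most $M_0/\lambda$.

### 5.1 Stochastic Analysis

We may assume $T\ge K$, since otherwise the regret is at most $K\le2H$. Put
$$\sigma_+=\max\{1,\sigma_{\max}\},\qquad\Gamma=H\log T+\sigma_+\log K\log(2+\bar\sigma).$$
Since $\log K\le H$ and $\bar\sigma<T$, it suffices to prove $\overline{Reg}_T=O(\mathbb E\Gamma)$. The inequality $\log y\le y$ gives $\sigma_+\log(1/\Delta_{\min})\le\sigma_+\log\sigma_++H$, and therefore
$$\sigma_+\log K\,\log(2\sigma_+/\Delta_{\min})=O(\Gamma).\tag{3}$$

The central step shows that the certificate stays small with constant probability.

**Lemma 4 (Certificate Lemma).** *There is a universal constant $C$ with the following property. Given the history at the start of a call of Certify, with probability at least $3/4$ the call has no overflow and satisfies $Q_n\le C\Gamma$ in all its rounds up to the horizon.*

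The lemma implies $\pi_{r+1}\le\pi_r/4+\mathbb P(C\Gamma>B_r)$. The sum $\Sigma=\sum_rB_r\pi_r$ is finite, because at most $T$ stages start. Hence
$$\Sigma\le B_1+\frac\Sigma2+2\,\mathbb E\sum_rB_r\mathbb 1(B_r<C\Gamma)\le B_1+\frac\Sigma2+4C\,\mathbb E\Gamma.$$
Together with (2), this proves the stochastic part of Theorem 1.

Lemma 4 relies on three further lemmas. Call an estimate from phase $m$ *accurate* if $\mu_i-2\delta_m\le\hat\mu_i\le\mu_i+\delta_m$. In the rest of this subsection and in Appendices A–C, we condition on the history at the start of the call. We also cut the call off at the horizon, or as soon as it records an inaccurate estimate, before that estimate is used.

Let $k_m$ be the number of active arms in phase $m$, and let
$$V=\sum_m\delta_m\cdot(\text{number of rounds in phase }m).$$

**Lemma 5 (Elimination).** *The best arm is never eliminated. Every arm active in phase $m$ has $\Delta_i\le16\delta_m$, and $k_m\le32H\delta_m$. Every eliminated arm satisfies*
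$$\mu_{i^*}+\varepsilon_i\le\theta_i\le\mu_i-\varepsilon_i.$$
*With probability at least $15/16$, no inaccurate estimate is recorded and $V=O(\Gamma)$.*

The proof is in Appendix A. The next lemma says that monitoring always produces enough *arrived* evidence against an eliminated arm, whatever the environment withholds. It is proved in Appendix B.

**Lemma 6 (Deficit Bound).** *For every eliminated arm $i$ and every round $n>\tau_i$ of the call,*
$$\sum_{s=\tau_i+1}^n(\theta_i-a_{s,n}\hat\ell_{s,i})\le\frac{n\varepsilon_i}4+34\sigma_+\log n.$$

The last lemma bounds the price of this evidence. It is the source of the product $\log K\log(2+\bar\sigma)$ and is proved in Appendix C.

**Lemma 7 (Monitoring Cost).** *With probability at least $15/16$, there is no overflow and $\sum_i\sum_{n>\tau_i}\Delta_ix_{n,i}=O(\Gamma)$, where $i$ ranges over the eliminated arms.*

#### Proof of Lemma 4 (Certificate Lemma)

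Let $G=\sum_n\langle x_n,\Delta\rangle$, summed over the call. Active arms contribute at most $16V$ to $G$. On the events of Lemmas 5 and 7, we thus have $V+G=O(\Gamma)$.

Fix an arm $i$ and a round $n$. Put $n'=\min\{n,\tau_i\}$, with $\tau_i=\infty$ if $i$ is never eliminated. Since at most $\sigma_+$ rounds are outstanding,
$$\begin{aligned}Q_{n,i}\le\sigma_+&+\underbrace{\sum_{s\le n'}(\ell_{s,I_s}-\hat\ell_{s,i})}_{S_1}+\underbrace{\sum_{s\le n'}(1-a_{s,n})\hat\ell_{s,i}}_{S_2}\\&+\underbrace{\sum_{n'<s\le n}(\ell_{s,I_s}-\theta_i)}_{S_3}+\underbrace{\sum_{n'<s\le n}(\theta_i-a_{s,n}\hat\ell_{s,i})}_{S_4}.\end{aligned}$$

**Bounding $S_1$.** The summand $X_s$ is at most $1$. Its conditional mean is at most $\langle x_s,\Delta\rangle$, and its conditional second moment is at most
$$(1-x_{s,i})+x_{s,i}\Big(\frac1{x_{s,i}}-1\Big)^2=\frac{1-x_{s,i}}{x_{s,i}}.$$
In phase $m$ this is at most $4k_m\le128H\delta_m$. After the phases, the only active arm is $i^*$ and it has probability at least $3/4$. The second moment is then at most $2(1-x_{s,i^*})\le2H\langle x_s,\Delta\rangle$.

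Apply $e^y\le1+y+y^2$, valid for $y\le1$, to $y=X_s/H$. By Ville's inequality, with probability at least $1-1/(32K)$, for all $n$,
$$S_1\le3G+128V+H\log(32K).$$

**Bounding $S_2$.** Order the outstanding pulls of arm $i$ in this sum by time. When the $(j+1)$-st was made, the first $j$ were already outstanding. It was therefore made with probability at least $\frac1{4K}+\frac j{4\sigma_+}$. It follows that
$$S_2\le\sum_{j=0}^{\sigma_+-1}\frac4{1/K+j/\sigma_+}\le4K+4\sigma_+\log(1+K).$$

**Bounding $S_3+S_4$.** These sums are empty unless $n>\tau_i$. By Lemma 5,
$$\ell_{s,I_s}-\theta_i\le\big(\ell_{s,I_s}-\langle x_s,\mu\rangle\big)+\langle x_s,\Delta\rangle-\varepsilon_i.$$
Apply Hoeffding's lemma with parameter $4\varepsilon_i$ to the first term, and use Ville's inequality. With probability at least $1-1/(32K)$, for all $n>\tau_i$,
$$S_3\le G-\frac{(n-\tau_i)\varepsilon_i}2+\frac{\log(32K)}{4\varepsilon_i}.$$
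We have $\tau_i\varepsilon_i\le V$ and $\varepsilon_i\ge\Delta_i/16$. Lemma 6 now gives
$$S_3+S_4\le G+\frac V2+4H\log(32K)+\Big(34\sigma_+\log n-\frac{n\varepsilon_i}4\Big).$$
The bracket is at most $34\sigma_+\log(136\sigma_+/\varepsilon_i)$, which is $O(\Gamma)$ by (3).

All terms are thus $O(\Gamma)$. After a union bound over the arms, the total failure probability is at most $\frac1{16}+\frac1{16}+\frac2{32}<\frac14$. On the good event no inaccurate estimate is recorded, so the cut call agrees with the actual call. ∎

### 5.2 Adversarial Analysis

With oblivious delays, a missing loss estimate has expectation at most one, and the analysis of Zimmert and Seldin (2020) relies on this. An adaptive environment can withhold precisely the largest estimates. We therefore use a potential that takes the worst case over all subsets of waiting rounds that might later be accepted.

Let $\phi(L)=\min_x\{\langle x,L\rangle+F(x)\}$, with $x$ in the simplex, and let $\mathcal C$ be the set of accepted rounds. Define
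$$\Phi=\min_{A\subseteq\mathcal W}\Big\{\phi\Big(\hat L+\sum_{s\in A}\hat\ell_s\Big)-\sum_{s\in\mathcal C\cup A}\ell_{s,I_s}\Big\}.\tag{4}$$

**Lemma 8 (Potential Lemma).** *Skipping or accepting a round does not decrease $\Phi$. Playing round $n$ decreases $\Phi$ by at most $2\gamma\hat\sigma_n+\eta\sqrt K$ in conditional expectation.*

The proof is in Appendix D. It needs no bound on the ratios $x_{n,i}/x_{s,i}$.

**Proof of Lemma 3.** For Certify, each summand of $Q_{n,i}$ is at most one and does not increase when its observation arrives. The final certificate is therefore at most $B+1$. It is also at least $\sum_s(\ell_{s,I_s}-\hat\ell_{s,i})$. By optional stopping, the expectation of this sum is the regret against arm $i$.

For FTRL, each term of the stopping sum is at most $K+B\le B^2$. Hence, over the whole call,
$$\sum_n(K+\hat\sigma_n\log K)\le2B^2.\tag{5}$$
Initially $\Phi=\min_xF(x)=-3B$. By Lemma 8 and (5), its expected final value is at least $-7B$. Taking $A=\varnothing$ in (4) and using $F\le0$, we also have $\Phi\le\hat L_i-\sum_{s\in\mathcal C}\ell_{s,I_s}$. The estimates are nonnegative and unbiased, so
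$$\mathbb E\sum_{s\in\mathcal C}\ell_{s,I_s}\le7B+\mathbb E\hat L_i\le7B+\mathbb E\sum_s\ell_{s,i}.$$

It remains to count the rounds outside $\mathcal C$. A skipped round contributes $\lfloor1/\gamma\rfloor\ge1/(2\gamma)$ to $\sum_n\hat\sigma_n$, so (5) allows at most $4B$ skipped rounds. At most $1/\gamma+1\le2B$ rounds are still waiting at the end. The total is $13B$. ∎

To finish the proof of Theorem 1, let $r^*$ be the last stage started, and put $B=B_{r^*}/2$. By (2), $\overline{Reg}_T\le60\,\mathbb EB$. If $r^*=1$, then $B=\sqrt K$. Otherwise FTRL$(B)$ ran to completion. Round $s$ contributes at most $\min\{d_s,B/\log K\}$ to its sum $\sum_n\hat\sigma_n$, so for every $\mathcal S\subseteq[T]$,
$$B^2\le KT+B|\mathcal S|+D_{\bar{\mathcal S}}\log K.$$
In both cases $B\le\sqrt{KT}+\Psi$. ∎

### 5.3 Lower Bound Analysis

We now prove Theorem 2. Turning a bad arm into a good one for a limited period is an idea from Auer and Chiang (2016). We combine it with random batch sizes drawn from the equal-revenue distribution of auction theory. Such a batch is expensive to fill, yet the expected number of observations waiting in it stays small however the learner pulls.

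**Windows.** Let $k=\min\{K-1,\lfloor\sigma/32\rfloor\}$. Choose $k$ suboptimal arms and label them so that $\frac12\ge\Delta_1\ge\dots\ge\Delta_k$.

An *epoch* is an interval $(a,16a]$, where $a$ is a power of $16$ with $a\ge d_0/256$ and $16a\le d$. There are at least $\log_{16}(d/d_0)$ epochs, and each satisfies
$$\sigma\le R(16a)^\alpha\le a\Delta_{\min}.\tag{6}$$

Let $j_i$ be the largest integer $j\ge0$ with $2^{-j}\ge32\Delta_i$, or $0$ if there is none. For arm $i$, split each epoch into $2^{j_i}$ equal *windows*. Their lengths are integers, because $a\Delta_i\ge1$. Three properties follow directly.

- Each window of arm $i$ lies inside one window of each arm $j<i$.
- Arm $i$ has at least $1/(64\Delta_i)$ windows per epoch.
- A window $(b,b+w]$ of arm $i$ satisfies $w\ge30b\Delta_i$.

**The delay rule.** Put $y_0=\lfloor\sigma/(32k)\rfloor$, so that $\sigma/64\le ky_0\le\sigma/32$. For each window, draw an independent integer *quota* $Y\le16ky_0\le\sigma/2$ with
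$$\mathbb P(Y\ge y)=\min\{1,y_0/y\}\qquad\text{for }1\le y\le16ky_0.$$
Then $\mathbb EY\ge y_0\log(16k)$.

Each window starts *sealed*, and observations of its arm are withheld while it is sealed. *Opening* a window releases them and makes the later pulls in that window undelayed. After each action the environment does the following.

1. It opens a window whose arm has now been pulled $Y+1$ times in that window.
2. If more than $\sigma$ observations are withheld, it *forces* open the current windows of arms $k,k-1,\dots$, in that order, until at most $\sigma$ remain.
3. It releases the observations of any window that ends in this round.

All other observations are undelayed. For every value of the quotas, this rule is $(\sigma,d)$-bounded.

Fix a window $W=(b,b+w]$ of arm $i$, and condition on its quota $Y=y$.

**The window is rarely forced open.** Forcing $W$ open requires that the arms $j<i$ hold more than $\sigma/2$ observations in total. For each $j<i$, consider the window of arm $j$ that contains $W$. Let $Y_j$ be its quota, and let $N_{t,j}$ count the pulls of $j$ in it up to round $t$. During $W$, after step 1, arm $j$ holds at most
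$$M_{t,j}=\max\{y_0,N_{t,j}\}\,\mathbb 1(Y_j\ge N_{t,j})$$
observations.

Reveal at the outset all randomness except the quotas $Y_j$, $j<i$. Reveal the indicators $\mathbb 1(Y_j\ge N_{t,j})$ as the pulls occur. This information determines the next action. If that action raises $N_{t,j}$ from $N$ to $N+1$ and $Y_j\ge N$, then $Y_j\ge N+1$ has conditional probability at most $\max\{y_0,N\}/\max\{y_0,N+1\}$.

Thus $\sum_{j<i}M_{t,j}$ is a nonnegative supermartingale with initial value at most $ky_0\le\sigma/32$. By Ville's inequality, $W$ is forced open with probability at most $1/16$.

**The window rarely stays sealed.** Let $\mathcal E$ be the event that $W$ is never opened in steps 1 and 2. Modify the instance by giving arm $i$ zero loss throughout $W$. The learner sees no difference while $W$ is sealed, so $\mathbb P(\mathcal E)$ is unchanged.

On $\mathcal E$, at least $w-\sigma$ rounds of $W$ use other arms. In the modified instance, the learner's expected loss through round $b+w$ is therefore at least $b\mu_{i^*}+\frac12\mathbb P(\mathcal E)(w-\sigma)$. The expected loss of arm $i$ is $b\mu_{i^*}+b\Delta_i$. Averaging the assumed guarantee over the losses and the other quotas, and using (6), gives
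$$\tfrac12\mathbb P(\mathcal E)(w-\sigma)-b\Delta_i\le R(b+w)^\alpha\le b\Delta_i.$$
Since $w-\sigma\ge29b\Delta_i$, we obtain $\mathbb P(\mathcal E)\le4/29$.

**Summing over windows.** In the stochastic instance, with conditional probability at least $1-\frac1{16}-\frac4{29}>\frac34$, arm $i$ is pulled more than $y$ times in $W$. Averaging over $y$, each epoch costs at least
$$\sum_{i=1}^k\frac1{64\Delta_i}\cdot\Delta_i\cdot\frac34\,y_0\log(16k)=\Omega\big(\sigma\log\min\{K,\sigma\}\big).$$
Sum over the epochs, and fix quotas for which the regret is at least its average. ∎

## 6 Discussion

We have shown that adaptive delays leave the minimax adversarial bound intact and add $\Theta(\sigma_{\max}\log K\log d_{\max})$ to the stochastic regret of a best-of-both-worlds algorithm. The adversarial bound follows from a potential over subsets of waiting observations (Lemma 8). The stochastic bound follows from keeping a separate deficit at each sampling level (Lemmas 6 and 7). The lower bound uses only the played arms, so in the tight regime dependence on the outcomes costs at most a further constant factor.

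Tightness is established for $d_{\max}\ge d_0^2$ and mean losses of at least $1/2$. The exact rate for shorter delays remains open, as does the removal of the assumption of a unique best arm.

## A Proof of the Elimination Lemma

**Accuracy.** Consider the losses of the first $N$ pulls of arm $i$ in phase $m$, whether or not they have arrived. Apply Hoeffding's lemma with parameters $\pm4\delta_m$ and Ville's inequality. The probability that their mean differs from $\mu_i$ by more than $\delta_m$ for some $N\ge N_m$ is at most
$$2e^{-2N_m\delta_m^2}\le2(Km)^{-2c^2}.$$
The sum over $i$ and $m$ is below $1/32$. When an arm is measured, omitting its outstanding losses lowers the mean by at most $\delta_m$. Outside the above event, all estimates are therefore accurate.

**Consequences of accuracy.** Accurate estimates satisfy $\hat\mu_{i^*}\le\hat\mu_j+3\delta_m$ for every active $j$, so $i^*$ survives. An arm that survives phase $m$ has
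$$\mu_i\le\hat\mu_i+2\delta_m\le\hat\mu_{i^*}+7\delta_m\le\mu_{i^*}+8\delta_m.$$
Hence arms active in phase $m$ have $\Delta_i\le16\delta_m$, which is trivial for $m=1$. An arm eliminated in phase $m$ has $\theta_i\le\mu_i-\delta_m$ and $\theta_i>\min_j\hat\mu_j+3\delta_m\ge\mu_{i^*}+\delta_m$.

At least half of the active arms in any phase are suboptimal. This gives $k_m\le32H\delta_m$ and, by summing a geometric series for each arm, $\sum_mk_m/\delta_m\le64H$. There are at most $\log_2(16/\Delta_{\min})$ phases.

**Phase lengths.** Let $J_n$ indicate that the designated arm is played in round $n$. Suppose that the designated arm has $N\ge N_m$ pulls in phase $m$ and that at least $j$ active arms are unmeasured. Each of these has at least $N$ pulls, and hence more than $\delta_mN$ outstanding ones. Thus $N<\sigma_+/(j\delta_m)$.

Order the active arms by the time they are measured, placing arms that are never measured last. The $j$-th arm from the end is then played as the designated arm at most $N_m+\sigma_+/(j\delta_m)$ times. Write $m(n)$ for the phase of round $n$, and sum over the rounds that belong to phases. Using $K,m\le T$ and (3),
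$$\sum_n\delta_{m(n)}J_n\le\sum_m\big(k_mN_m\delta_m+\sigma_+(1+\log K)\big)=O(\Gamma).$$

The conditional mean of $J_n$ is at least $1/4$, and $1-e^{-\delta}\ge\delta/2$ for $\delta\in[0,1]$. Therefore $\exp\big(\sum_{s\le n}\delta_{m(s)}(\frac18-J_s)\big)$ is a supermartingale. With probability at least $31/32$,
$$V\le8\sum_n\delta_{m(n)}J_n+8\log32=O(\Gamma).\qquad∎$$

## B Proof of the Deficit Bound

The left-hand side of Lemma 6 equals $\sum_qZ_{n+1,i}(q)$. Let $u\le n$ be the last round in which arm $i$ used level $q$. Arrivals only reduce deficits and $\theta_i\le1$, so
$$Z_{n+1,i}(q)\le Z_{u,i}(q)+1\le b_{u,i}(q)+1.$$
All levels used by round $n$ lie in $[c/(n\varepsilon_i^2),1/4]$, so there are at most $2\log n$ of them.

The first three terms of (1) are nondecreasing in time after $\tau_i\ge3$. Summed over the used levels, together with the added ones, they contribute at most
$$\frac{7n\varepsilon_i}{\sqrt c}+34\sigma_+\log n+\frac{2n\varepsilon_i}c.$$

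For the last term of (1), fix $u$. At most $1+\log_2(3cK\log K)$ levels lie between $\sigma_u^\circ/(Ku\varepsilon_i)$ and $3c\sigma^\circ_u\log K/(u\varepsilon_i)$. Below this range $g_{u,i}$ vanishes, and above it $g_{u,i}$ decays geometrically. Hence
$$\sum_qg_{u,i}(q)\le\frac{u\varepsilon_i}{c\log K}\big(3+\log_2(3cK\log K)\big)\le\frac{27u\varepsilon_i}c.$$
Within a dyadic block, $g_{u,i}(q)$ is nondecreasing in $u$. The last rounds of the blocks, truncated at $n$, sum to at most $3n$. Therefore $\sum_q\max_{u\le n}g_{u,i}(q)\le81n\varepsilon_i/c$.

The lemma follows from $7/\sqrt c+83/c<1/4$. ∎

## C Proof of the Monitoring Cost Lemma

All sums over $q$ range over integer powers of two. Comparing each term with an integral over $[q/2,q]$ gives, for $a>0$,
$$\sum_q2q\,e^{-\sqrt{aq}}\le4\int_0^\infty e^{-\sqrt{ax}}\,dx=\frac8a.\tag{7}$$
We bound each level by a part caused by noise plus a part caused by withholding.

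**The part caused by noise.** For an eliminated arm $i$, let
$$\xi_i(q)=\sup_n\sum_{\tau_i<s\le n:\ x_{s,i}=q}(\theta_i-\hat\ell_{s,i}).$$
This is the largest deficit that level $q$ would show if every observation were counted immediately. In a round at level $q$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Lemma 5 give, for $\lambda>0$,
$$\mathbb E\big[e^{\lambda(\theta_i-\hat\ell_{s,i})}\,\big|\,\text{past}\big]\le\exp\Big(-\lambda\varepsilon_i+\frac{\lambda^2}{2q}\Big).$$
Take $\lambda=2q\varepsilon_i$. Given the history at time $\tau_i$, Ville's inequality yields
$$\mathbb P\big(\xi_i(q)\ge\sqrt{n/q}\big)\le e^{-2\varepsilon_i\sqrt{nq}}.$$
For $n\ge\tau_i$, define
$$u_{n,i}=\frac{2c}{n\varepsilon_i^2}+\sum_q2q\,\mathbb 1\big(\xi_i(q)\ge\sqrt{n/q}\big).$$
This is nonincreasing in $n$. By (7), its conditional expectation given the history at time $\tau_i$ is at most $3c/(n\varepsilon_i^2)$.

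**The part caused by withholding.** Let $v_{n,i}=q_{n,i}\mathbb 1(q_{n,i}>u_{n,i})$ whenever the procedure computes $q_{n,i}$, and let $v_{n,i}=0$ otherwise. Then $q_{n,i}\le u_{n,i}+v_{n,i}$. Let $\sigma_{n,i}(q)$ count the outstanding pulls of arm $i$ made at level $q$, so that
$$Z_{n,i}(q)\le\xi_i(q)+\sigma_{n,i}(q)/q.$$

Suppose that $v_{n,i}>0$, and put $q=v_{n,i}/2$. The definition of $u_{n,i}$ implies $q>c/(n\varepsilon_i^2)$ and $\xi_i(q)<\sqrt{n/q}$. Since the procedure passed over level $q$, we have $Z_{n,i}(q)\ge b_{n,i}(q)$. Therefore
$$\frac{\sigma_{n,i}(q)}q\ge\sqrt{\frac nq}+16\sigma_n^*+\frac{n\varepsilon_i}{c\log n}+g_{n,i}(q).\tag{8}$$

**No overflow.** The second term of (8) gives $v_{n,i}\le\sigma_{n,i}/(8\sigma_n^*)$, so $\sum_iv_{n,i}\le1/8$.

An arm eliminated in phase $m$ has $\tau_i\ge k_mN_m$, and thus $\tau_i\varepsilon_i^2\ge k_mc^2\log K$. Summing over the eliminated arms and completed phases,
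$$\mathbb E\sum_iu_{\tau_i,i}\le\frac3{c\log K}\,\mathbb E\sum_m\frac{k_m-k_{m+1}}{k_m}\le\frac3{c\log K}\sum_{j=2}^K\frac1j\le\frac3c.$$
By Markov's inequality, $\sum_iu_{\tau_i,i}\le1/8$ with probability at least $1-24/c\ge31/32$. On this event the levels never sum to more than $1/4$.

**Withholding in early rounds.** Let $n_0=16(1+\bar\sigma)^2$, and consider a round $n\le n_0$.

First suppose that $\sigma_n^*\le2\sigma_n^\circ$, and take an arm with $v_{n,i}=2q>0$. If the indicator in $g_{n,i}(q)$ vanishes, then $\varepsilon_iv_{n,i}\le2\sigma_+/(Kn)$. Otherwise, since $\sigma_{n,i}(q)<3\sigma_n^\circ$, inequality (8) forces $\sigma_{n,i}(q)/q\ge n\varepsilon_i/(c\log K)$. This gives $\varepsilon_iv_{n,i}\le2c\,\sigma_{n,i}\log K/n$. Summing over the arms,
$$\sum_i\varepsilon_iv_{n,i}\le\frac{(2+2c\log K)\sigma_+}n.$$
Such rounds contribute $O(\sigma_+\log K\log n_0)$ in total.

Now suppose that $\sigma_n^*>2\sigma_n^\circ$. The third term of (8) gives
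$$\sum_i\varepsilon_iv_{n,i}\le\frac{2c\,\sigma_n^*\log n}n\le4c\log n_0\cdot\frac{\sigma_n^*-\sigma_n^\circ}n.$$
The sum of $1/n$ over a dyadic block is at most one. The difference $\sigma^*_n-\sigma_n^\circ$ is at most the increase of $\sigma^*$ over the block, and these increases sum to at most $\sigma_+$. Such rounds therefore contribute at most $4c\sigma_+\log n_0$.

Since $\Delta_i\le16\varepsilon_i$, on every trajectory
$$\sum_{n\le n_0}\sum_i\Delta_iv_{n,i}=O\big(\sigma_+\log K\log(2+\bar\sigma)\big).\tag{9}$$

**Withholding in late rounds.** Let $n>n_0$. The starting time of the call is fixed by our conditioning. The rounds outstanding at its $n$-th round thus lie almost surely in a fixed set of size at most $\bar\sigma$.

Fix $q\le1/4$, and let $X$ count the rounds $s$ of the call in this set with $x_{s,i}=q$ and $I_s=i$. Each such round has conditional probability at most $q$ of being counted. Hence
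$$\mathbb Ee^X\le e^{2q\bar\sigma}\le e^{\sqrt{nq}/2}.$$
By the first term of (8), $v_{n,i}=2q$ requires $X\ge\sqrt{nq}$, which has probability at most $e^{-\sqrt{nq}/2}$. Levels above $1/4$ are never played and cannot satisfy (8). By (7), $\mathbb Ev_{n,i}\le32/n$.

**Total cost.** Using $\varepsilon_i\ge\Delta_i/16$,
$$\mathbb E\sum_i\sum_{\tau_i<n\le T}\Delta_i\big(u_{n,i}+v_{n,i}\mathbb 1(n>n_0)\big)\le\sum_{i\ne i^*}\sum_{n\le T}\frac{768c/\Delta_i+32\Delta_i}n=O(H\log T).$$
By Markov's inequality, the sum inside the expectation is $O(H\log T)$ with probability at least $31/32$. Together with (9) and the no-overflow event, this proves Lemma 7. ∎

## D Proof of the Potential Lemma

Skipping $s$ restricts the minimum in (4) to sets that omit $s$. Accepting $s$ restricts it to sets that contain $s$. Neither operation can decrease $\Phi$.

For the second claim, write $F(x)=\sum_if(x_i)$. The minimizer $x(L)=\nabla\phi(L)$ lies in the relative interior of the simplex. Differentiating its optimality conditions gives
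$$\frac{\partial x_i}{\partial L_j}=\frac{z_iz_j}{\sum_lz_l}-z_i\mathbb 1(i=j),\qquad z_i=\frac1{f''(x_i)}\le\min\{\gamma x_i,\ 2\eta x_i^{3/2}\}.\tag{10}$$
In particular, $x_i$ increases with the losses of the other arms. It decreases with its own loss at rate at most $z_i$.

Suppose that $I_n=i$, and write $p=x_{n,i}$ and $\ell=\ell_{n,i}$. Consider a minimizer of (4) after $n$ is added to $\mathcal W$. If it omits $n$, then $\Phi$ has not changed. Otherwise write it as $A'\cup A_i\cup\{n\}$, where $A_i$ consists of its earlier pulls of arm $i$ and $A'$ of its pulls of other arms. With $e_i$ the $i$-th unit vector, put
$$L'=\hat L+\sum_{s\in A'}\hat\ell_s,\qquad M=\sum_{s\in A_i}\hat\ell_{s,i},\qquad h(u)=\phi(L'+ue_i)-\phi(L').$$
The function $h$ is increasing. By (10),
$$h'(0)\ge p,\qquad0\le-h''\le\min\{\gamma h',\ 2\eta(h')^{3/2}\}.$$

Comparing the minimizer with the set $A'$ gives $h(M+\ell/p)\le|A_i|+1$. If $A_i$ is empty, then $h(M)=0$. In either case $h(M)\le2|A_i|$, however large $M$ is. Integrating $-h''\le\gamma h'$ yields
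$$h'(M)\ge p-\gamma h(M)\ge p-2\gamma|A_i|.$$
The function $\min\{h',p\}$ decreases at rate at most $2\eta p^{3/2}$. Hence, for $u\ge0$,
$$h'(M+u)\ge p-2\gamma|A_i|-2\eta p^{3/2}u.$$

The old potential is at most the value of the set $A'\cup A_i$. The decrease of $\Phi$ is therefore at most
$$\ell-\int_0^{\ell/p}h'(M+u)\,du\le\frac{2\gamma|A_i|}p+\frac\eta{\sqrt p}.$$
Here $|A_i|$ is at most the number of waiting pulls of arm $i$ before round $n$ is played, and these numbers sum to $\hat\sigma_n$. Averaging over $I_n\sim x_n$ bounds the expected decrease by
$$2\gamma\hat\sigma_n+\eta\sum_i\sqrt{x_{n,i}}\le2\gamma\hat\sigma_n+\eta\sqrt K.\qquad∎$$
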